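# Escape from Jamming in the Mixed Spectral CD-DY Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

A conjugate gradient method is jammed when the cosine $u$ of the angle between its direction and the negative gradient is small. We count the iterations needed to lower a smooth function by a fixed amount from a jammed state, in a compact region of regular, positively curved level sets. The strong Wolfe line search tries a Newton step first. As $u\to0$, the CD and DY methods need $\Theta(u^{-2})$ iterations, and so does the mixed spectral CD-DY method if exact steps are used instead. With the Newton step, and under a generic condition on the level sets, the mixed method needs only $\Theta(u^{-1})$ iterations, and we find the leading constant. Under the same condition, the opposite switch between CD and DY stays jammed forever. We also consider planar functions that are homogeneous of degree $m\in(1,2)$ and are smooth, with positive definite Hessian, away from the origin. On every such function the mixed method with Newton steps converges linearly from every start, whereas the DY method, once jammed, has the exact rate $k^{-m/(4-2m)}$.

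## 1. Introduction

This paper determines how long the mixed spectral CD-DY method of Liu, Du, and Wang [1] stays jammed, and compares it with the two methods from which it is built.

We study the problem
$$\min_{x\in R^n}f(x),\qquad n\ge2, \tag{1.1}$$
where $f$ is continuously differentiable and bounded below. Its gradient is $g$, its Hessian (where it exists) is $H$, and $f_k=f(x_k)$, $g_k=g(x_k)$. The iterates $x_{k+1}=x_k+\alpha_kd_k$ satisfy the strong Wolfe conditions
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.2}$$
with $0<\delta<1/2$ and $\delta<\sigma<1$.

Fletcher's CD method [2] and the DY method of Dai and Yuan [3] take $d_k=-g_k+\beta_kd_{k-1}$ with, respectively,
$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}. \tag{1.3}$$
The mixed method of [1] can be written as
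$$d_k=-\theta_kg_k+\min\{\beta_k^{\rm CD},\beta_k^{\rm DY}\}\,d_{k-1},\qquad \theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}. \tag{1.4}$$
The same minimum, without the factor $\theta_k$, was used by Dai [4]. It is proved in [1] that $\liminf\|g_k\|=0$ under standard assumptions, and in the tests reported there (1.4) outperforms both parents on average. With exact line searches all these methods reduce to the Fletcher-Reeves (FR) method. Any advantage of (1.4) must therefore come from the errors of the line search.

The known weakness of this group of methods is jamming. Let
$$u_k=-\frac{g_k^Td_k}{\|g_k\|\|d_k\|}. \tag{1.5}$$
Powell [5] observed that in the FR method a small $u_k$ leads to a short step and then to another small $u_{k+1}$. He showed that this persists forever on a two-dimensional quadratic. Gilbert and Nocedal [6] extended the observation to Wolfe steps. The survey [7] describes the methods with numerator $\|g_k\|^2$ as susceptible to jamming, and the usual remedies are restarts or the numerator $g_k^T(g_k-g_{k-1})$. More recently, Karimi and Vavasis [8] obtained complexity bounds by inserting accelerated gradient steps. Das Gupta et al. [9] proved nonasymptotic bounds for FR with exact line search on strongly convex functions, and judged inexact searches unlikely to improve such guarantees.

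Formula (1.4) contains none of these remedies. This raises our question: *can a switch between two formulas that jam produce a method that leaves a jam quickly?* We have not found an earlier answer, or an earlier count of the iterations these methods spend in a jam on a general function.

The answer is yes for generic functions with positively curved level sets, provided the line search has the systematic error of a Newton or quadratic interpolation step. The mechanism is as follows.

1. Jammed iterates follow a geodesic of a level set.
2. The line search error is proportional to the change of $\log J$ along this geodesic, where $J=\|g\|^2\,t^THt$ and $t$ is the unit tangent. On quadrics, $J$ is the classical Joachimsthal integral; see [10] for its billiard version.
3. If the formula for $d_k$ is smooth in $\theta_k$, the effects of these errors telescope. The corner in (1.4) makes them add up to the total variation of $\log J$.

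Section 2 gives the algorithm and the one-step lemmas. Section 3 proves the main theorem on escape times. Section 4 derives global convergence rates for homogeneous functions, and Section 5 contains an example and remarks.

## 2. Algorithm and Lemmas

We work under the following assumption. It holds for every smooth strongly convex function whenever $\min f<a<\bar a$.

**Assumption 2.1.** The set $K=\{x: a\le f(x)\le\bar a\}$ is compact, and $f$ is $C^\infty$ near $K$. At each $x\in K$ we have $g(x)\ne0$ and $t^TH(x)t>0$ for all nonzero $t\perp g(x)$.

Put
$$t_k=\frac{d_k}{\|d_k\|},\quad s_k=\alpha_k\|d_k\|,\quad h_k=-g_k^Tt_k=u_k\|g_k\|,\quad p_k=\frac{t_k}{h_k},\quad z_k=(x_k,t_k).$$
On $K$ we have $h_k\asymp u_k$. Unless stated otherwise, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $f$, $K$, and the parameters of the algorithm.

By (1.2), $|\theta_k-1|\le\sigma$. Since $\beta_k^{\rm DY}=\beta_k^{\rm CD}/\theta_k$, each direction above is a positive multiple of
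$$-\chi(\theta_k)g_k+\beta_k^{\rm CD}d_{k-1} \tag{2.1}$$
for some function $\chi$. We allow any $\chi$ for which $\nu(\theta)=\chi(\theta)+1-\theta$ is positive and continuous on $[1-\sigma,1+\sigma]$ and
$$\log\nu(1+e)=\mu e+\kappa|e|+O(e^2). \tag{2.2}$$
Table 1 lists the main cases. The spectral FR method (SFR) tested in [1] has the DY direction up to a positive factor.

**Table 1.** Direction rules.

| Rule | $\chi(\theta)$ | $\mu$ | $\kappa$ |
|---|---|---|---|
| CD | $1$ | $-1$ | $0$ |
| DY, SFR | $\theta$ | $0$ | $0$ |
| Mixed method (1.4) | $\theta\max\{1,\theta\}$ | $1/2$ | $1/2$ |
| $\beta=\min\{\beta^{\rm CD},\beta^{\rm DY}\}$ | $\max\{1,\theta\}$ | $-1/2$ | $1/2$ |
| $\beta=\max\{\beta^{\rm CD},\beta^{\rm DY}\}$ | $\min\{1,\theta\}$ | $-1/2$ | $-1/2$ |

Let $\phi(s)=f(x_k+st_k)$ and $s^{\rm N}=h_k/\phi''(0)$, and fix $\psi>0$. The line search uses one of four trial steps, each with an associated number $b$:

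- (a) the Newton step $s^{\rm N}$, with $b=1/2$;
- (b) the minimizer of the parabola matching $\phi(0)$, $\phi'(0)$, $\phi(\psi s^{\rm N})$, with $b=1/2-\psi/3$;
- (c) the secant step from $\phi'(0)$ and $\phi'(\psi s^{\rm N})$, with $b=(1-\psi)/2$;
- (d) the exact step, that is, the first positive zero of $\phi'$, with $b=0$.

Choice (b) is a memoryless version of the initial guess in CG_DESCENT [11], which probes at a fixed fraction of the previous step.

**Algorithm 2.2.**

*Step 1.* Choose $x_1$ and any descent direction $d_1$. Set $k=1$.

*Step 2.* If the trial step is defined, is positive, and satisfies (1.2), accept it. Otherwise take any step satisfying (1.2).

*Step 3.* Form $x_{k+1}$. Stop if $g_{k+1}=0$.

*Step 4.* Take $d_{k+1}$ to be a positive multiple of (2.1) at index $k+1$. Increase $k$ and return to Step 2.

The first lemma holds for every step. The normalization $p_k$ is the one behind the convergence proofs in [3] and [1].

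**Lemma 2.3.** *All directions are descent directions. With $\theta=\theta_{k+1}$ and $\nu=\nu(\theta)$,*
$$p_{k+1}=\frac1\nu\left(p_k-\chi(\theta)\frac{g_{k+1}}{\|g_{k+1}\|^2}\right),\qquad
\frac1{h_{k+1}^2}=\frac1{\nu^2h_k^2}+\frac{1-(\theta-1)^2/\nu^2}{\|g_{k+1}\|^2}. \tag{2.3}$$
*If Assumption 2.1 holds and $x_k,x_{k+1}\in K$, then*
$$h_{k+1}\ge ch_k,\qquad f_k-f_{k+1}\ge ch_k^2. \tag{2.4}$$

*Proof.* We have $\beta_{k+1}^{\rm CD}d_k=\|g_{k+1}\|^2p_k$ and $g_{k+1}^Tp_k=\theta-1$. So the bracket in (2.3) is a positive multiple of $d_{k+1}$, and its inner product with $g_{k+1}$ is $-\nu<0$. This proves descent and the first identity. Splitting $p_{k+1}$ along and orthogonally to $g_{k+1}$ gives the second.

On $K$, the norm $\|g\|$ is bounded above and away from zero, and $h_k\le\|g_k\|$. Hence the second identity gives $h_{k+1}\ge ch_k$. If $L$ is a Lipschitz constant of $g$ on $K$, then (1.2) gives $Ls_k\ge(1-\sigma)h_k$ and $f_k-f_{k+1}\ge\delta s_kh_k$. □

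For $z=(x,t)$ define
$$\lambda=t^THt,\qquad \omega=\frac{D^3f(x)[t,t,t]}{\lambda},\qquad J=\|g\|^2\lambda,\qquad X=\left(t,\,-\frac{\lambda\, g}{\|g\|^2}\right).$$
Let $M=\{(x,t):x\in K,\ \|t\|=1,\ g^Tt=0\}$. These quantities are smooth near the compact set $M$. The vector field $X$ preserves $M$. Its flow $\Phi_s$ on $M$ is the geodesic flow of the level sets, since the acceleration is normal to them.

**Lemma 2.4.** *The derivative of $\log J$ along $X$ is $\omega$.*

*Proof.* We have $X\log\|g\|^2=2g^THt/\|g\|^2$ and $X\log\lambda=\omega-2g^THt/\|g\|^2$. □

The next lemma shows that a jammed iteration is an Euler step for this flow. A subscript $k$ denotes evaluation at $z_k$, and $\nu_{k+1}=\nu(\theta_{k+1})$.

**Lemma 2.5.** *Suppose that Assumption 2.1 holds. There is $h_*>0$ such that, if $x_k\in K$ and $h_k\le h_*$, the trial step is accepted and*
$$s_k=\frac{h_k}{\lambda_k}+O(h_k^2),\qquad \theta_{k+1}=1+b\omega_ks_k+O(h_k^2),\qquad f_k-f_{k+1}=\frac{h_ks_k}{2}+O(h_k^3), \tag{2.5}$$
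$$z_{k+1}=z_k+s_kX(z_k)+O(h_k^2), \tag{2.6}$$
$$\log\frac{h_{k+1}}{h_k}=\log\nu_{k+1}-\frac{u_k^2}2+O(h_k^3)=\big(\mu b\omega_k+\kappa|b\omega_k|\big)s_k+O(h_k^2). \tag{2.7}$$

*Proof.* We drop the index $k$. The point $z$ is within $O(h)$ of $M$, so $\lambda\asymp1$, and
$$\phi'(s)=-h+\lambda s\left(1+\tfrac12\omega s+O(s^2)\right).$$
By Taylor expansion, each trial step has the form $s=h/\hat\lambda$ with
$$\hat\lambda=\lambda\left(1+\gamma\omega h/\lambda+O(h^2)\right),$$
where $\gamma=0,\ \psi/3,\ \psi/2,\ 1/2$ in cases (a)–(d). Thus $\gamma=1/2-b$. Substituting in $\theta_{k+1}=1+\phi'(s)/h$ and in $\phi(0)-\phi(s)$ gives (2.5). Since $\delta<1/2$, the trial step satisfies (1.2) when $h$ is small.

By (2.3), $t_{k+1}$ is the unit vector along
$$t-\chi(\theta_{k+1})\,h\,\frac{g_{k+1}}{\|g_{k+1}\|^2}=t-\frac{hg}{\|g\|^2}+O(h^2).$$
This vector has norm $1+O(h^2)$, because $g^Tt=-h$. As $h=\lambda s+O(h^2)$, we obtain (2.6).

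Finally, (2.3) gives $h_k^2/h_{k+1}^2=\nu_{k+1}^{-2}\big(1+u_k^2+O(h_k^3)\big)$. Together with (2.2) and (2.5), this proves (2.7). □

Only two properties of Step 2 are used below: every step satisfies (1.2), and the trial step is taken when $u_k$ is small.

## 3. Escape Property

For $z\in M$ put
$$\Gamma(z,s)=\int_0^s\big(\mu b\omega+\kappa|b\omega|\big)(\Phi_rz)\,dr
=\mu b\log\frac{J(\Phi_sz)}{J(z)}+\kappa|b|\int_0^s|\omega(\Phi_rz)|\,dr. \tag{3.1}$$
The first term on the right is bounded. The last integral is the total variation of $\log J$ along the geodesic.

**Condition (J).** There is no $z\in M$ such that $J(\Phi_sz)$ is constant for $s\ge0$.

Fix $S>0$ and an index $j$ with $x_j\in K$, and put $\ell_k=s_j+\dots+s_{k-1}$. The *$S$-block* from $j$ ends at the first index $l$ with $\ell_l\ge S$ or $x_l\notin K$. It is *complete* if $x_l\in K$. Let $\hat z_j\in M$ be obtained from $z_j$ by projecting $t_j$ onto $g_j^\perp$ and normalizing.

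**Lemma 3.1.** *Suppose that Assumption 2.1 holds. There is $C_S$ such that, for all sufficiently small $h_j$ (depending on $S$),*
$$l-j\le C_S/h_j,\qquad f_j-f_l\le C_Sh_j.$$
*Moreover, $h_k/h_j$ (for $j\le k\le l$) and $s_k/h_j$ (for $j\le k<l$) lie in $[C_S^{-1},C_S]$, and*
$$\|z_k-\Phi_{\ell_k}\hat z_j\|+\left|\log\frac{h_k}{h_j}-\Gamma(\hat z_j,\ell_k)\right|\le C_Sh_j\qquad(j\le k\le l). \tag{3.2}$$

*Proof.* By (2.7), $|\log(h_{k+1}/h_k)|\le Cs_k$ whenever $h_k\le h_*$. If $h_j$ is small, induction gives $|\log(h_k/h_j)|\le C(S+1)$ and $h_k\le h_*$ throughout the block. The bounds on $s_k$, $l-j$, and $f_j-f_l$ now follow from (2.5).

The error terms in (2.6) and (2.7) sum to at most $C_Sh_j$, and $\|z_j-\hat z_j\|=O(h_j)$. The discrete Gronwall inequality for Euler's method bounds the first term of (3.2). Summing (2.7) gives a Riemann sum for (3.1), whose integrand is Lipschitz. This bounds the second term. □

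We can now prove the main result.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and fix $\eta>0$. Run Algorithm 2.2 from $x_1\in K$ with $f_1\ge a+\eta$, and let $N$ be the number of iterates in $K$. For all sufficiently small $h_1$ the following hold, with constants that may depend on $\eta$.*

*(i) If $\kappa b=0$, then $N\asymp h_1^{-2}$.*

*(ii) If $\kappa>0$, $b\ne0$, and (J) holds, then $N\asymp h_1^{-1}$. More precisely, as $z_1\to z\in M$,*
$$h_1N\longrightarrow\int_0^\infty\lambda(\Phi_sz)\,e^{-\Gamma(z,s)}\,ds<\infty. \tag{3.3}$$

*(iii) If $\kappa<0$, $b\ne0$, and (J) holds, then $N=\infty$. In fact $f_k\ge f_1-Ch_1$ for all $k$, and $\inf_k\|g_k\|>0$.*

*(iv) If $J$ is constant on the geodesic ray from $z\in M$, then $h_1N\to\infty$ as $z_1\to z$, for every rule.*

Part (i) covers CD, DY, and SFR with every trial step, and every rule with exact steps. Part (ii) covers the mixed method and Dai's hybrid. Part (iv) shows that (J) cannot be dropped from (ii).

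*Proof.* (i) By Lemma 2.4 and (2.6), $\log(J_{k+1}/J_k)=\omega_ks_k+O(h_k^2)$. Also $h_k^2\asymp f_k-f_{k+1}$ by (2.5). As long as $x_1,\dots,x_{k-1}\in K$ and $h_1,\dots,h_{k-1}\le h_*$, summing (2.7) gives
$$\log\frac{h_k}{h_1}=\mu b\log\frac{J_k}{J_1}+O(f_1-f_k).$$
The right side is bounded in modulus by a constant $B$. If $h_1\le e^{-B}h_*$, induction gives $h_k\asymp h_1$ for all iterates in $K$. Each iteration therefore lowers $f$ by an amount $\asymp h_1^2$, which proves (i).

For (ii) and (iii), Condition (J) and the compactness of $M$ give $S_1,\gamma_1>0$ such that
$$\int_0^{S_1}|\omega(\Phi_rz)|\,dr\ge\gamma_1\qquad\text{for all }z\in M.$$
By (3.1), $\Gamma(z,s)$ then tends to $+\infty$ in case (ii) and to $-\infty$ in case (iii), at least linearly in $s$ and uniformly in $z$. By Lemma 3.1 we can fix $S_0$ and $h_0$ such that every complete $S_0$-block with $h_j\le h_0$ satisfies
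$$h_l\ge2h_j\ \text{ in case (ii)},\qquad h_l\le h_j/2\ \text{ in case (iii)}. \tag{3.4}$$

(iii) Take $h_1\le h_0$ with $2C_{S_0}h_1<\eta$. By induction, the successive blocks lower $f$ by at most $C_{S_0}h_1,\ C_{S_0}h_1/2,\dots$, so all of them are complete. The iterates never leave $K$.

(ii) We first show that, for every initial state in $K$,
$$N\le C/h_1. \tag{3.5}$$
Divide the run into pieces. At a division point $j$, take an $S_0$-block if $h_j\le h_0$, and a single iteration otherwise.

Before the first division point with $h_j>h_0$, each complete block at least doubles $h$. These blocks contain at most $2C_{S_0}/h_1$ iterations in total. After that point, (2.4) and (3.4) give $h_j\ge ch_0$ at all division points in $K$. Hence $h_k\ge ch_0/C_{S_0}$ at all later iterates in $K$. By (2.4) their number is bounded. Since $h_1\le\max_K\|g\|$, this proves (3.5).

Now fix any $S>0$. For small $h_1$ the $S$-block from $1$ is complete, because $C_Sh_1<\eta$. It contains at least $S/(C_Sh_1)$ iterations, so $N\asymp h_1^{-1}$.

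By (2.5), $1=\lambda_ks_k/h_k+O(h_k)$. Thus Lemma 3.1 gives, as $z_1\to z$,
$$h_1(l-1)=\sum_{k<l}\lambda_k\frac{h_1}{h_k}s_k+o(1)\longrightarrow\int_0^S\lambda(\Phi_sz)e^{-\Gamma(z,s)}\,ds. \tag{3.6}$$
Applying (3.5) to the run starting at $x_l$ gives
$$0\le h_1(N-l+1)\le Ch_1/h_l\longrightarrow Ce^{-\Gamma(z,S)},$$
where $C$ does not depend on $S$. Letting $S\to\infty$ proves (3.3).

(iv) The derivation of (3.6) used neither (J) nor the sign of $\kappa$. Here $\Gamma(z,\cdot)=0$, so $\liminf h_1N\ge cS$ for every $S$. □

Condition (J) fails for quadratics, in agreement with Powell's example. The following proposition shows that failure is exceptional. Part (i) is a standard transversality argument. Part (ii) is a classical fact of affine geometry, and [10] contains related characterizations of conics.

**Proposition 3.3.** *(i) Let $f$ be $C^\infty$ on an open set $\Omega$. For almost every polynomial $P$ of degree at most $2n+1$, the function $f+P$ satisfies (J) on every set $K\subset\Omega$ for which Assumption 2.1 holds. If $f$ is positively homogeneous of degree $m$ and $\Omega=R^n\setminus\{0\}$, the same is true of $f+\|x\|^{m-2n-2}P$ for almost every form $P$ of degree $2n+2$.*

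*(ii) Let $n=2$, and let $f$ be positively homogeneous of degree $m>1$, and smooth with $H\succ0$ away from $0$. Then (J) fails if and only if $f=(x^TAx)^{m/2}$ for some $A\succ0$.*

*Proof.* (i) Let $\mathcal P$ be the space of perturbations. On the open subset of $\Omega\times S^{n-1}\times\mathcal P$ where $g\ne0$ and $\lambda>0$, define, for the perturbed function,
$$G=(g^Tt,\ \omega,\ X\omega,\ \dots,\ X^{2n-2}\omega)\in R^{2n}.$$
If (J) fails for $P$, then $G(\cdot,\cdot,P)$ has a zero. By induction, $X^i\omega$ equals $\lambda^{-1}D^{i+3}f[t,\dots,t]$ plus a function of $t$ and of derivatives of $f$ of order at most $i+2$.

At a zero $(x,t,P)$, vary $P$ in the directions
$$Q_i(y)=(t^T(y-x))^i,\qquad i=1,3,4,\dots,2n+1.$$
The derivatives of $Q_i$ of order below $i$ vanish at $x$, while $D^iQ_i[t,\dots,t]\neq0$. The resulting Jacobian of $G$ is triangular with nonzero diagonal. So $G^{-1}(0)$ is a manifold of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ has measure zero.

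In the homogeneous case, $g^Tt=0$ and $\lambda>0$ imply that $t$ is not parallel to $x$, because $Hx=(m-1)g$. Choose $w\perp x$ with $w^Tt\ne0$, and use instead
$$Q_i(y)=\|y\|^{m-2n-2}(w^Ty)^i(x^Ty)^{2n+2-i}.$$

(ii) Let $q(\vartheta)$ be the support function of $\{f\le1\}$. On the boundary, $\|g\|=m/q$, and the curvature is $\lambda/\|g\|=1/(q+q'')$. Hence $J=m^3/\big(q^3(q+q'')\big)$. The identity
$$2q^{-2}\big(q^3(q+q'')\big)'=(q^2)'''+4(q^2)'$$
shows that $J$ is constant exactly when $q^2=c_0+c_1\cos2\vartheta+c_2\sin2\vartheta$. These are the support functions of ellipses centered at $0$. □

## 4. Global Convergence Rates

For homogeneous functions, Theorem 3.2 can be applied at every scale. The difference in escape times then becomes a difference in convergence rates.

**Assumption 4.1.** The function $f$ is positively homogeneous of degree $m>1$. Away from $0$ it is $C^\infty$ and $H\succ0$.

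Then $f\asymp\|x\|^m$, $\|g\|\asymp\|x\|^{m-1}$, and $x^Tg=mf$. Dilations map runs of Algorithm 2.2 to runs. So we may normalize any one $f_k$ to be $1$ and use $K=\{1/2\le f\le1\}$. The quantity $v_k=h_kf_k^{-(m-1)/m}\asymp u_k$ is invariant under dilations.

Every step that does not end at $0$ satisfies
$$u_{k+1}\ge cu_k,\qquad f_{k+1}\le(1-cu_k^2)f_k. \tag{4.1}$$
Indeed, (2.3) and $f_{k+1}\le f_k$ give $v_{k+1}^{-2}\le Cv_k^{-2}+C$. For the second inequality, either $f_{k+1}<f_k/2$ or (2.4) applies.

The next lemma is a discrete form of the virial identity of mechanics. For small $u_k$ put
$$F_k=f_k+\tfrac12h_kx_k^Tt_k=f_k(1+O(u_k)),\qquad U_k=h_kF_k^{-(m-1)/m}\asymp u_k.$$

**Lemma 4.2.** *Suppose that Assumption 4.1 holds. If $u_k$ is small and $\log\nu_{k+1}=O(u_k^2)$, then*
$$\log\frac{F_{k+1}}{F_k}=-\frac m2u_k^2+O(u_k^3),\qquad \log\frac{U_{k+1}}{U_k}=\log\nu_{k+1}-\frac{2-m}2u_k^2+O(u_k^3). \tag{4.2}$$

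*Proof.* Normalize $f_k=1$. By (2.7), $h_{k+1}=h_k+O(h_k^3)$. By (2.5), (2.6), and $x_k^Tg_k=m$,
$$x_{k+1}^Tt_{k+1}-x_k^Tt_k=s_k-\frac{mh_k}{\|g_k\|^2}+O(h_k^2).$$
In $F_{k+1}-F_k$, the term $h_ks_k/2$ cancels the decrease of $f$, which leaves $-mu_k^2/2+O(h_k^3)$. This is the first formula. The second follows from it and (2.7). □

**Theorem 4.3.** *Suppose that Assumption 4.1 holds, together with one of the following:*

*(i) $\kappa>0$, $b\neq0$, and (J);*

*(ii) the mixed method is used with the Newton trial step, $1<m<2$, and either $n=2$ or $f=(x^TAx)^{m/2}$.*

*Then, for every $x_1$ and $d_1$ and until termination,*
$$u_k\ge cu_1,\qquad f_{k+1}\le(1-cu_1^2)f_k.$$

*Proof.* By (4.1) it suffices to prove the first inequality.

(i) Divide the run as in the proof of (3.5), rescaling at each division point so that $f_j=1$. Decrease $h_0$ so that $C_{S_0}h_0<1/2$. Then all blocks are complete.

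Since $f_k$ decreases, a block satisfies $v_k\ge v_j/C_{S_0}$ throughout and $v_l\ge2v_j$ at its end. A single iteration starts with $v_j>h_0$ and, by (4.1), ends with $v_{j+1}\ge ch_0$. Hence $v_k\ge c\min\{v_1,h_0\}$ for all $k$, which gives $u_k\ge cu_1$.

(ii) By part (i) and Proposition 3.3(ii), only $f=(x^TAx)^{m/2}$ remains. Let $u_k$ be small. On the search line, $f$ is a constant multiple of $(1+\zeta^2)^{m/2}$ for an affine parameter $\zeta$. The point $x_k$ corresponds to $\zeta=-\zeta_k$, where $\zeta_k\asymp u_k$. The Newton step leads to
$$\zeta=\frac{(2-m)\zeta_k^3}{1+(m-1)\zeta_k^2}>0.$$
Therefore $\theta_{k+1}>1$, and
$$\log\nu_{k+1}=(2-m)\zeta_k^2+O(u_k^4),\qquad \log\frac{f_{k+1}}{f_k}=-\frac m2\zeta_k^2+O(u_k^4).$$
Put $V_k=U_k(f_k/F_k)^{2(2-m)/m}\asymp u_k$. By Lemma 4.2,
$$\log\frac{V_{k+1}}{V_k}=\frac{2-m}2u_k^2+O(u_k^3)>0$$
whenever $u_k$ is below a fixed threshold. On a maximal stretch of such indices beginning at $j$, we get $u_k\ge cu_j$. Either $j=1$, or $u_j\ge c$ by (4.1). □

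The behavior of the DY method is quite different.

**Theorem 4.4.** *Suppose that Assumption 4.1 holds with $1<m<2$. Use DY or SFR with any of the trial steps, or any rule with exact steps. There is $u_0>0$ such that, if $u_j\le u_0$ for some $j$, then*
$$\frac{f_k}{f_j}\asymp\big(1+(k-j)u_j^2\big)^{-m/(4-2m)}\qquad(k\ge j).$$

*Proof.* Here $\nu_{k+1}=1$ whenever $u_k$ is small. By (4.2) and induction, $U_k$ decreases for $k\ge j$, the values $u_k$ stay small, and $U_{k+1}^{-2}-U_k^{-2}\asymp1$. Thus $u_k^{-2}\asymp u_j^{-2}+k-j$ and $\sum_{k\ge j}u_k^3=O(1)$. Summing the two formulas in (4.2) gives
$$\log\frac{F_k}{F_j}=\frac m{2-m}\log\frac{U_k}{U_j}+O(1),$$
which is the claim. □

This contrast does not require an artificial initial direction. For planar vectors write $x\wedge y=\det(x,y)$.

**Theorem 4.5.** *Let $n=2$, $1<m<2$, and $f=\|x\|^m+\varepsilon\Psi(x)$, where $\Psi$ is positively homogeneous of degree $m$ and smooth away from $0$. Let $\xi$ be a unit vector with $\xi\wedge\nabla\Psi(\xi)\ne0$. Start from $x_1=R\xi$, $R>0$, with $d_1=-g_1$. Take an exact first step and use the Newton trial step afterwards. For every sufficiently small $\varepsilon>0$ there is $\rho<1$ such that*
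$$f_k\le\rho^{k-1}f_1\ \text{ for the mixed method},\qquad f_k\asymp k^{-m/(4-2m)}f_1\ \text{ for DY and SFR}.$$
*The constants may depend on $\varepsilon$, but not on $R$.*

*Proof.* The first search line passes within $O(\varepsilon R)$ of $0$. Hence $f_2/f_1=O(\varepsilon^m)$, and $h_1s_1/f_1\to m<1/\delta$ as $\varepsilon\to0$. So the first step satisfies (1.2), and Theorem 4.3(ii) proves the claim for the mixed method.

The constants in (4.1) and Theorem 4.4, including $u_0$, depend on $f$ only through $m$ and bounds for $H^{-1}$ and the derivatives of $f$ on the unit circle. They can therefore be chosen independently of small $\varepsilon$.

For DY, put $W_k=|x_k\wedge p_k|\,f_k^{-(2-m)/m}$, so that $W_k\le C/u_k$. By (2.3),
$$x_{k+1}\wedge p_{k+1}=x_k\wedge p_k-\theta_{k+1}\frac{x_{k+1}\wedge g_{k+1}}{\|g_{k+1}\|^2}.$$
Since $|x\wedge g|\le C\varepsilon\|x\|^m$, it follows that
$$W_{k+1}\ge(f_k/f_{k+1})^{(2-m)/m}\,W_k-C\varepsilon. \tag{4.3}$$
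We have $W_1\asymp\varepsilon$, so (4.3) gives $W_2\ge c\varepsilon^{m-1}$.

As long as $u_k>u_0$, (4.1) and (4.3) give $W_{k+1}\ge(1+c_1)W_k-C\varepsilon$, with $c_1>0$ independent of $\varepsilon$. Since $m<2$, we have $W_2\ge2C\varepsilon/c_1$ for small $\varepsilon$. Thus $W_k$ grows geometrically while $u_k>u_0$. But $W_k\le C/u_0$ at those indices. Hence there is a first index $j$ with $u_j\le u_0$, and $j$ is bounded in terms of $\varepsilon$. By (4.1), $u_j\ge cu_0$.

For $k<j$, the distance of the search line from $0$ is
$$|x_k\wedge p_k|/\|p_k\|\asymp W_ku_k\|x_k\|.$$
So the run does not terminate, and $f_j/f_1$ is bounded below in terms of $\varepsilon$. Theorem 4.4 completes the proof. □

## 5. Example and Remarks

**Example 5.1.** Let $f(x,y)=x^4+\frac23x^2y^2+y^4$, and use the Newton trial step. For a planar homogeneous function, $J=\frac m{m-1}f\det H$. Here $\det H=16f+128x^2y^2$. On $\{f=1\}$ this rises from $16$ on the axes to $64$ on the diagonals.

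Over a quarter turn around the level curve, $\log J$ therefore returns to its initial value with total variation $2\log4$. By (3.1) and (3.2), in the limit $h_1\to0$ each quarter turn multiplies $h_k$ by

- $1$ for CD, DY, and SFR;
- $2$ for the mixed method and for Dai's hybrid;
- $1/2$ for the rule $\max\{\beta^{\rm CD},\beta^{\rm DY}\}$.

**Remark 5.2.** The gradient in Theorem 4.5 is not Lipschitz at $0$, but the gap does not depend on this. Replace $f$ by $\varphi(f)$, where $\varphi$ is smooth, convex, constant near $0$, and equal to the identity on $[1,\infty)$. The new function is convex, with a Lipschitz gradient and bounded level sets, as assumed in [1].

The two properties of Step 2 that we used are unaffected while the iterates stay in $\{f\ge2\}$. Also, the DY search lines stay at distance at least $c\|x_k\|$ from $0$, so no DY step lowers $f$ by more than a bounded factor. As $R\to\infty$, reaching $\{f<2\}$ therefore takes $O(\log R)$ iterations of the mixed method and $\Theta(R^{4-2m})$ iterations of the DY method, with the same line search.

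**Remark 5.3.** Our constants depend on the function, so these results are not worst-case bounds over a class such as the one in [9]. They do not cover flat or negatively curved level sets. They identify a mechanism by which (1.4) can outperform both of its parents. We have run no experiments, and [1] does not specify its trial steps, so we do not claim that this mechanism accounts for the particular counts reported there.
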